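# Nearly Minimax Label Complexity of Online Active Regression with General Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Active regression asks for predictions whose loss is within a factor $1+\epsilon$ of the best model, using few labels. Tight bounds are known for linear models, whereas general results for nonlinear classes lose a constant factor or assume well-specified labels. We determine the minimax label complexity on adversarial streams, up to logarithmic factors, for every $\ell_p$ loss with $p\ge1$ and every $\epsilon>0$. The bounds depend on the $\ell_p$ eluder dimension $d$ and the covering number $N$. For the squared loss the answer is $\tilde\Theta(d+d\ln N/\epsilon)$. For $1<p<2$ and $\epsilon\le1$ it is $\tilde\Theta((d/\epsilon^{p/2}+1/\epsilon)\ln N)$, so $d$ drops out of the leading term. This saving requires queries that depend on earlier labels. Our algorithm forecasts the size of its own residual and samples by an uncertainty ratio centered at its own predictions. The same rates hold for pool-based regression.

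## 1 Introduction

We study regression on a stream whose labels are costly and possibly adversarial. At each round the learner sees an input, makes a prediction, and decides whether to pay for the label. It is charged for every prediction, including those it never checks. The problem arises when a surrogate replaces an expensive simulator, or when a deployed predictor is audited only occasionally. In such applications the model class $\mathcal F$ is often nonlinear and misspecified.

The usual criterion is *relative error*: the learner's $\ell_p$ loss should be at most $1+\epsilon$ times that of the best function in $\mathcal F$. For linear models of rank $r$, the optimal number of labels is $\Theta(r/\epsilon)$ at $p=2$ (Chen and Price, 2019). Up to logarithms, it is $r/\epsilon^2$ at $p=1$ (Chen and Dereziński, 2021; Parulekar et al., 2021), $r/\epsilon$ for $1<p<2$ (Musco et al., 2022), and $r^{p/2}/\epsilon^{p-1}$ for $p>2$ (Woodruff and Yasuda, 2023). These algorithms are *label-oblivious*: their queries do not depend on the labels. For nonlinear classes, sampling by sensitivity (Langberg and Schulman, 2010) leads to constant-factor guarantees (Chen and Price, 2019; Adcock et al., 2023). Its cost is a total sensitivity multiplied by an entropy. This leaves open the optimal dependence on $\epsilon$, the role of that product, and the value of adapting to the labels.

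Two difficulties stand between these methods and an optimal one. First, the variance of a sampled comparison depends on the residual, which is unknown before the query. Second, protecting every comparison against one large residual is expensive unless the relevant functions lie close together. We address the first by having the learner forecast its residual, and we test that forecast on the sampled labels. For the second, we measure distance from the learner's own predictions and arrange that any function far from them has already fallen behind.

Our contributions are as follows.

- We give algorithms that attain the middle column of the table below. They need no bound on the optimal loss and no stochastic assumption.
- We prove matching lower bounds, which hold even if all inputs are known in advance. For $p<2$, label-oblivious learners can be worse by a factor of $\tilde\Omega(d)$.
- We show that the eluder dimension is necessary for every class. A constant ratio is attainable with polylogarithmic label cost and additive loss exactly when this dimension grows polylogarithmically in the inverse scale.

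| Regime | Minimax labels, up to logarithms | Label-oblivious lower bound |
|---|---|---|
| $p=1$, $\epsilon\le1$ | $(d/\epsilon+1/\epsilon^2)\ln N$ | $d\ln N/\epsilon^2$ |
| $1<p\le2$, $\epsilon\le1$ | $(d/\epsilon^{p/2}+1/\epsilon)\ln N$ | $d\ln N/\epsilon$ |
| $p\ge2$, $\epsilon\le1$ | $d\ln N/\epsilon^{p-1}$ | the same |
| $p\ge1$, $\epsilon\ge1$ | $d+d\ln N/\epsilon$ | the same |

### 1.1 Related Work

We compare with the three closest papers here. Appendix A covers other work and the origins of our tools.

Chen et al. (2022) introduced online active regression for linear models and $p\in[1,2]$. Their learner maintains an approximate minimizer for the data seen so far. We allow arbitrary bounded classes and charge each prediction before its label can be read. For linear classes their dependence on the rank is better than our general bound gives. Theorem 4.3 shows that it cannot extend to all classes of small eluder dimension.

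Sekhari et al. (2023) bound the queries of a selective sampler by the eluder dimension, with adversarial inputs. Their labels are generated from a function in the class, and their query bounds depend on a margin. Our labels are arbitrary.

Hanneke (2025) removed the disagreement coefficient from the leading term for i.i.d. agnostic classification by isolating a region of high variance. Our residual forecast serves a similar purpose for real-valued labels on an adversarial stream, although the algorithm and proof differ.

## 2 Preliminaries

**Notations.** Fix $p\ge1$ and a horizon $T\ge2$. The symbols $c,C,\lesssim,\asymp,O(\cdot)$ involve constants that depend only on $p$. A tilde hides logarithms of $T,d,1/\epsilon$ and $1/\delta$, but never $\ln N$.

### 2.1 Online Active Regression

Let $\mathcal F$ be a known class of functions $\mathcal X\to[0,1]$. At round $t$ the adversary picks $(x_t,y_t)\in\mathcal X\times[0,1]$ and reveals $x_t$. The learner picks $\hat y_t\in[0,1]$ and $Z_t\in\{0,1\}$, and sees $y_t$ only if $Z_t=1$. An *adaptive* adversary may use everything that happened before round $t$. Write
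$$\mathrm{Loss}=\sum_t|y_t-\hat y_t|^p,\qquad \mathrm{Loss}(f)=\sum_t|y_t-f(x_t)|^p,\qquad \mathrm{OPT}=\inf_{f\in\mathcal F}\mathrm{Loss}(f).$$

**Definition 2.1.** An *$(\epsilon,A,Q)$-learner* satisfies, on every fixed sequence and with probability at least $3/4$, both $\mathrm{Loss}\le(1+\epsilon)\mathrm{OPT}+A$ and $\sum_tZ_t\le Q$.

A *pool learner* sees all inputs, queries labels adaptively in any order, and then outputs all predictions. Every online learner is a pool learner. Neither is required to predict with a member of $\mathcal F$.

### 2.2 Eluder Dimension and Covering Number

**Definition 2.2.** The dimension $\dim_p(\mathcal F,\gamma)$ is the largest $n$ for which there are $g,f_1,\dots,f_n\in\mathcal F$, points $x_1,\dots,x_n$ and a scale $\gamma'\ge\gamma$ such that, for every $i$,
$$|f_i(x_i)-g(x_i)|>\gamma',\qquad\sum_{j<i}|f_i(x_j)-g(x_j)|^p\le\gamma'^p.$$

The points of such a sequence are distinct, and so are its functions. For $p=2$ this is the centered variant (Foster et al., 2021; Li et al., 2022) of the eluder dimension of Russo and Van Roy (2013). For $p\le2$ it is at most the original dimension. An $\ell_1$ version appears in Liu et al. (2022). Throughout the upper bounds, $d=\max\{1,\dim_p(\mathcal F,T^{-2})\}$.

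**Definition 2.3.** An *expert* $h$ maps each prefix $x_1,\dots,x_t$ to a value $h_t\in[0,1]$. A set $\mathcal H$ of experts is a *cover* if, for every input sequence and every $f\in\mathcal F$, some $h\in\mathcal H$ has $|h_t-f(x_t)|\le T^{-2}$ for all $t\le T$. Let $N$ be the smallest size of a cover.

Thus $N$ is at most $|\mathcal F|$ and at most the sup-norm covering number at scale $T^{-2}$. Lemma E.3 also gives $\ln N\lesssim d\ln T$.

## 3 Algorithms

A label read with probability $q$ enters an unbiased estimate with weight $1/q$. We choose $q$ so that no label has much influence on any comparison, relative to the error that this comparison can tolerate. We describe a template first and then give two ways to fill it in.

### 3.1 Sampling by Uncertainty

Fix a cover $\mathcal H$ of size $N$ and parameters $\theta,K,\lambda\ge1$. An expert is *retired* once no $f\in\mathcal F$ is within $T^{-2}$ of it on all inputs so far, including the current one.

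A *specification* provides a compact set of actions $z$, each containing a prediction $\hat y$. Its *indices* are the experts and possibly an extra index $0$, which never retires. At round $t$, each index $j$ has three quantities:

- a *budget* $B_t(j)\in[\lambda,\lambda+2T^2]$, known from the past and nondecreasing in $t$;
- a continuous *score* $X_j(z,y)$, whose sum over time we want to keep small;
- a continuous *size* $V_j(z)\in[0,\lambda/\theta]$.

The query probability is
$$q(z)=\max\Big\{\frac1T,\ \theta\max_{j\text{ not retired}}\frac{V_j(z)}{B_t(j)}\Big\}\le1.\tag{1}$$
Let $\mathcal M=\{\lambda2^i:0\le i\le\lceil\log_2(1+2T^2)\rceil\}$. A *test* is a pair $(j,m)$ with $m\in\mathcal M$, and its rate is $\eta_m=\theta/(Km)$. It is *awake* if $j$ is not retired and $B_t(j)\le m$. For a confidence level $\delta\in(0,1)$, put
$$L=\ln\big(3(N+1)|\mathcal M|/\delta\big).$$

**Algorithm 1.** Give every test weight $w_{j,m}=1$. For $t=1,\dots,T$:

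1. Observe $x_t$ and form
$$\Phi(z,y)=\sum_{(j,m)\text{ awake}}w_{j,m}\frac{\eta_mX_j(z,y)}{1-\eta_mX_j(z,y)/q(z)}.$$
2. Find a distribution $P$ on actions with $\mathbb E_{z\sim P}\Phi(z,y)\le0$ for every $y\in[0,1]$.
3. Draw $z_t\sim P$ and output its prediction. Query with probability $q_t=q(z_t)$.
4. If $y_t$ was queried, divide each awake weight by $1-\eta_mX_j(z_t,y_t)/q_t$.

The following condition will make the second step feasible.

**Definition 3.1.** A specification is *valid* if $X_j\le KV_j/2$ everywhere and the following holds at each round. For every law $\nu$ of $y$ there is one action $z$ such that each non-retired index $j$ admits a random variable $X'$ with
$$X_j(z,y)\le X'\le KV_j(z)/2,\qquad KV_j(z)\,\mathbb E_\nu X'+2\,\mathbb E_\nu X'^2\le0.$$

### 3.2 Small Relative Error

For $\epsilon\le1$, define the following parameters. They satisfy $\kappa\le1\le\alpha\le\beta$ and $\alpha\kappa=\epsilon^{1-p}$.

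| | $\kappa$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| $p=1$ | $\epsilon$ | $\epsilon^{-1}$ | $\epsilon^{-2}$ |
| $1<p\le2$ | $\epsilon^{1-p/2}$ | $\epsilon^{-p/2}$ | $\epsilon^{-1}$ |
| $p\ge2$ | $1$ | $\epsilon^{1-p}$ | $\epsilon^{1-p}$ |

An action is a pair $z=(\hat y,s)\in[0,1]^2$, where $s$ forecasts the size of the residual. For an expert $h$, write $u=h_t-\hat y$ and $r=y-\hat y$. Its gain over the learner is $G(u,r)=|r|^p-|r-u|^p$. Set
$$X_h=G(u,r)+c_0\kappa|u|^p-\epsilon|r|^p-\epsilon s^p,\qquad V_h=\alpha\kappa|u|^p+\beta\epsilon s^p,$$
$$B_t(h)=\lambda+\sum_{i<t}\big(\kappa|h_i-\hat y_i|^p+\epsilon s_i^p\big).$$
The term $c_0\kappa|u|^p$ asks the learner to gain on any expert that departs from its predictions. Index $0$ guards against inflated forecasts:
$$X_0=\epsilon(s^p-2|r|^p),\qquad V_0=\beta\epsilon s^p,\qquad B_t(0)=\lambda+\epsilon\sum_{i<t}s_i^p.$$
Here $c_0$ is a small constant and $K$ is a large one. We take $\theta=K^2L$ and $\lambda=\theta(\alpha\kappa+\beta\epsilon)$.

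### 3.3 Large Relative Error

When $\theta$ is below $L$, the error of a test can exceed its budget. We then tie the budget to the expert's sampled loss. The action is $\hat y\in[0,1]$, there is no index $0$, and we take $K=18$, $\lambda=\theta$ and
$$X_h=|u|^p-4\min\{|u|^p,|y-h_t|^p\},\qquad V_h=|u|^p,\qquad B_t(h)=\theta+\sum_{i<t}\frac{Z_i}{q_i}|y_i-h_i|^p.$$

## 4 Main Results

### 4.1 Upper Bounds

**Theorem 4.1.** Let $0<\epsilon\le1$, and run the specification of Section 3.2 with $\epsilon/18$. Against any adaptive adversary, with probability at least $1-\delta$,
$$\mathrm{Loss}\le(1+\epsilon)\mathrm{OPT}+A,\qquad\sum_tZ_t\lesssim(d\alpha+\beta)L\ln^2T,$$
where $A=O(L/\epsilon)$ for $p=1$ and $A=O(L/\epsilon^{p-1})$ for $p>1$.

**Theorem 4.2.** Let $\epsilon\ge1$ and $\delta=1/10$. There is an online $(\epsilon,A,Q)$-learner with $A=O(L)$ and $Q\lesssim(d+dL/\epsilon)\ln^3T$.

**Interpretation.** For the squared loss, once $Q$ exceeds $d$ by logarithmic factors, $Q$ labels give the ratio $1+\tilde O(d\ln N/Q)$. For $p<2$ we have $\alpha=o(\beta)$ as $\epsilon\to0$, so the leading term does not involve $d$.

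The results also apply to a fixed pool. Stream the pool $M$ times and average the predictions at each entry. By convexity the additive term becomes $A/M$, while $M$ affects the label bound only through $T$.

### 4.2 Lower Bounds

**Theorem 4.3.** Let $1\le k\le d$ be integers with $d$ above a constant. Let $\epsilon>0$, $A\ge0$ and $\Lambda=\ln(d+d/\epsilon)$. For each claim below there is a finite class with
$$\ln|\mathcal F|\lesssim k\Lambda,\qquad\dim_p(\mathcal F,\gamma)\lesssim d+k\Lambda\quad\text{for all }\gamma>0,$$
for which the claim holds whenever $T$ exceeds a polynomial in $d,A,\epsilon,1/\epsilon$.

1. If $\epsilon\le1$, every pool $(\epsilon,A,Q)$-learner has $Q\gtrsim k(d\alpha+\beta)$.
2. If $\epsilon\ge1$, every such learner has $Q\gtrsim d+kd/\epsilon$.
3. If $\epsilon\le1$, every such learner that is label-oblivious has $Q\gtrsim kd\beta$.

**Interpretation.** Up to logarithms, $k$ is $\ln N$ and $d$ bounds the dimension. The first two claims therefore match Theorems 4.1 and 4.2. The restriction $k\le d$ costs only a logarithm, since $\ln N\lesssim d\ln T$ for every class. The third claim shows that reading labels before choosing later queries is necessary for the optimal rate when $p<2$.

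### 4.3 Necessity for Every Class

**Theorem 4.4.** Let $\mathcal F$ be any class, and let $1\le n\le\min\{T,\dim_p(\mathcal F,\gamma)\}$ be an integer. If $\lfloor T/n\rfloor\gamma^p\ge2^{p+1}A$, then every online $(\epsilon,A,Q)$-learner has
$$Q\ge\frac{n}{2^{p+4}(1+\epsilon)}.$$

**Interpretation.** For fixed $\epsilon$, online learners with $A,Q=\mathrm{polylog}(T)$ exist if and only if $\dim_p(\mathcal F,\gamma)\le\mathrm{polylog}(1/\gamma)$. Sufficiency follows from Theorem 4.1 and Lemma E.3. For necessity, take $T=\lceil\gamma^{-p-2}\rceil$ and $n=\min\{\dim_p(\mathcal F,\gamma),\lfloor1/\gamma\rfloor\}$, and let $\gamma\to0$.

## 5 Proof Sketch

The proof of Theorem 4.1 has three steps, which Appendix B carries out in full. Appendix C treats large $\epsilon$, and Appendix D proves the lower bounds.

**Step I: Control all tests from sampled labels.** The minimax theorem lets us argue as though the law of the next label were known. Two supermartingales then bound the sampled scores and the true scores.

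**Lemma 5.1.** For a valid specification, Algorithm 1 is well defined. With probability at least $1-2\delta/3$, every test $(j,m)$ and every $t$ satisfy
$$\sum_iX_j(z_i,y_i)\le\frac{2L}{\eta_m},\qquad\sum_i\frac{Z_i}{q_i}X_j(z_i,y_i)\le\frac{L}{\eta_m},$$
where the sums run over the rounds $i\le t$ at which the test is awake.

**Step II: Verify the one-round condition.** Given the law of the label, clip both tails at a quantile of order $1/\alpha$. Predict the $\ell_p$ center of the clipped law and report its $\ell_p$ spread.

**Lemma 5.2.** The specification of Section 3.2 is valid when $c_0$ is small enough and $K$ is large enough.

For each expert we then use the test whose level matches its final budget. The error of that test is a small fraction of the budget, and the score absorbs it.

**Step III: Bound the sum of uncertainties.** The predictions need not follow any function in $\mathcal F$. We group rounds by their deviation and budget, and use the last witness in each group as the center of an eluder sequence.

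**Lemma 5.3.** For any inputs $x_t$ and any numbers $\hat y_t\in[0,1]$,
$$\sum_{t=1}^T\sup_{f\in\mathcal F}\frac{|f(x_t)-\hat y_t|^p}{1+\sum_{i<t}|f(x_i)-\hat y_i|^p}\lesssim d\ln^2T.$$

## 6 Conclusions

We determined, up to logarithmic factors, the worst-case trade-off between labels and relative error for $\ell_p$ regression in terms of eluder dimension and covering number. The trade-off is the same for streams and pools. Below $p=2$, reaching it requires label-dependent sampling.

Our algorithms enumerate a cover, so they are not computationally efficient in general. Particular classes, including linear ones, can also need fewer labels than the minimax bound. Oracle-efficient algorithms and sharp online rates for each individual class remain to be found.

## A Additional Related Work

**Label-efficient prediction.** With $N$ unstructured experts and $Q$ labels, the optimal regret has order $T\sqrt{\ln N/Q}$ (Cesa-Bianchi et al., 2005). Castro et al. (2023) keep the full-information regret while using roughly $\sqrt T$ labels when one expert is better in expectation.

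**Structured active regression.** Gajjar et al. (2024) treat single-index models with an additive error that depends on the optimal parameter. Gajjar et al. (2026) obtain relative error for constrained linear regression.

**Techniques.** Choosing an action against a weighted family of tests comes from defensive forecasting (Vovk et al., 2005) and online multiobjective optimization (Lee et al., 2022). Ratios like (1) are used by Gentile et al. (2022) and Ye et al. (2023). Appendix C adapts the argument of Ye et al. (2023, Lemma 5.1), in which uncertainty-based weights are comparable within a level and therefore cancel. Encoding the identity of a function in small perturbations, as in Appendix D, is a device from structured bandits (see Amin et al., 2011).

## B Proof for Small Relative Error

### B.1 Step I: Control All Tests from Sampled Labels

*Proof of Lemma 5.1.* By (1), an awake test has $q\ge K\eta_mV_j$. Hence $\eta_mX_j/q\le1/2$, so the weights stay positive and $\Phi$ is continuous.

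For $b>0$, the map $x\mapsto x/(1-bx)$ is increasing on $\{bx\le1/2\}$ and is at most $x+2bx^2$ there. Given $\nu$, take the action of Definition 3.1 and $b=\eta_m/q$. Then
$$\mathbb E_\nu\frac{X_j}{1-bX_j}\le\mathbb E_\nu X'+2b\,\mathbb E_\nu X'^2\le0.$$
The last step uses $b\le1/(KV_j)$; if $V_j=0$, validity forces $X'=0$. Thus $\mathbb E_\nu\Phi(z,y)\le0$.

A zero-sum game with a continuous payoff on compact metric action sets has a value and optimal mixed strategies (Glicksberg, 1952). So the distribution $P$ exists.

Given $z_t$ and $y_t$, the expected change in the total weight is $\Phi(z_t,y_t)$. The total weight is therefore a nonnegative supermartingale, starting from at most $(N+1)|\mathcal M|$. By Ville's inequality it stays below $e^L$ with probability at least $1-\delta/3$. Since $-\ln(1-x)\ge x$, this gives the second claim.

Next, consider $\exp(\eta_m\sum_iX_j(z_i,y_i))/w_{j,m}$, summing over awake rounds. Averaged over $Z_t$, its multiplier at an awake round is $e^{\eta_mX_j}(1-\eta_mX_j)\le1$. The sum of these processes over all tests thus also stays below $e^L$ with probability at least $1-\delta/3$. Multiplying the two bounds gives the first claim. ∎

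### B.2 Step II: Verify the One-Round Condition

*Proof of Lemma 5.2.* Let $\Gamma=C_1\alpha\kappa|u|^p$, with $C_1$ from Lemma E.1. That lemma gives $G(u,r)-\epsilon|r|^p\le\Gamma$. Hence $X_h\lesssim V_h$ everywhere, and clearly $X_0\le V_0$.

Fix $\nu$ and set $\tau=c_1/\alpha$ for a small constant $c_1\le1/4$. Let $\tilde y$ be $y$ clipped to the interval between its lower and upper $\tau$-quantiles. Then $\Pr(y\ne\tilde y)\le2\tau$, and $\tilde y$ has mass at least $\tau$ at each endpoint.

Let $\hat y$ minimize $\mathbb E|\tilde y-\hat y|^p$; it lies in this interval. Put $\tilde r=\tilde y-\hat y$ and $s^p=\mathbb E|\tilde r|^p$. Then
$$|\tilde r|\le|r|,\qquad|\tilde r|^p\le s^p/\tau.\tag{2}$$
Fix an expert, and let $V=V_h$ and $W=-\mathbb EG(u,\tilde r)+\epsilon s^p$. Optimality of $\hat y$ gives $W\ge\epsilon s^p$. We claim that
$$\kappa|u|^p\lesssim W,\qquad\mathbb EG(u,\tilde r)^2\lesssim WV,\tag{3}$$
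where the first constant does not depend on $c_1$. For $p>1$ we use the optimality condition $\mathbb E[|\tilde r|^{p-1}\mathrm{sgn}(\tilde r)]=0$. With Lemma E.1 it yields
$$-\mathbb EG(u,\tilde r)\gtrsim u^2\,\mathbb E(|u|+|\tilde r|)^{p-2}.\tag{4}$$

*Case $p=1$.* Here $W\ge(|u|-2s)_++\epsilon s\ge\epsilon|u|/2$. Also $G^2\le u^2$ and $V=|u|+s/\epsilon$. If $|u|\ge4s$, then $WV\ge u^2/2$. Otherwise $WV\ge s^2\ge u^2/16$.

*Case $1<p\le2$.* By (4) and Jensen's inequality, $W\gtrsim u^2(|u|+s)^{p-2}$. If $|u|\ge\sqrt\epsilon s$, this is $\gtrsim\kappa|u|^p$. Otherwise $\kappa|u|^p\le\epsilon s^p\le W$. Since $2p-2\le p$, Jensen's and Minkowski's inequalities give
$$\mathbb EG^2\lesssim u^2(|u|+s)^{2p-2}\lesssim W(|u|+s)^p\lesssim WV.$$

*Case $p>2$.* By (4), $W\gtrsim|u|^p$. Using (2) and $\alpha=\beta=\epsilon^{1-p}$,
$$\mathbb EG^2\lesssim|u|^{2p}+u^2s^p(\alpha s^p)^{1-2/p}=|u|^{2p}+\epsilon s^p(\alpha|u|^p)^{2/p}(\beta\epsilon s^p)^{1-2/p}\lesssim WV.$$

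This proves (3). Now define
$$X'=\min\{G(u,\tilde r)+\Gamma\mathbf 1[y\ne\tilde y],\ \Gamma\}+c_0\kappa|u|^p-\epsilon s^p.$$
By (2) and Lemma E.1, $|G(u,r)|+|G(u,\tilde r)|\le\epsilon|r|^p+\Gamma$. Hence $X_h\le X'\lesssim V$. For small $c_0$ and $c_1$, the bounds (3) give
$$\mathbb EX'\le-W+(2C_1c_1+c_0)\kappa|u|^p\le-W/2,$$
$$\mathbb EX'^2\lesssim\mathbb EG(u,\tilde r)^2+\tau\Gamma^2+(\kappa|u|^p+\epsilon s^p)^2\lesssim WV.$$

For index $0$, take $X'=\epsilon(s^p-2|\tilde r|^p)$. By (2), we have $X_0\le X'\le V_0$ and
$$\mathbb EX'=-\epsilon s^p,\qquad\mathbb EX'^2\lesssim\alpha\epsilon^2s^{2p}\le\epsilon s^pV_0.$$
A large enough $K$ now satisfies Definition 3.1 for all indices. ∎

*Proof of the loss bound in Theorem 4.1.* In this paragraph $\epsilon\le1/18$ is the parameter given to the algorithm. Enlarge $K$ so that $K\ge\max\{8,4/c_0\}$, and work on the event of Lemma 5.1.

Take an index $j$ that never retires and the smallest $m\in\mathcal M$ with $m\ge B_{T+1}(j)$. The test $(j,m)$ is always awake, so
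$$\sum_tX_j(z_t,y_t)\le2m/K\le4B_{T+1}(j)/K.\tag{5}$$
Let $S=\sum_ts_t^p$. For $j=0$, (5) gives $\epsilon S\le4\epsilon\,\mathrm{Loss}+\lambda$.

For $f\in\mathcal F$, let $h$ be an expert that tracks it. This expert never retires, and its loss satisfies $\mathrm{Loss}(h)\le\mathrm{Loss}(f)+p$. With $D=\sum_t|h_t-\hat y_t|^p$, (5) reads
$$(1-\epsilon)\mathrm{Loss}-\mathrm{Loss}(h)+c_0\kappa D-\epsilon S\le\tfrac4K(\lambda+\kappa D+\epsilon S).$$
The term in $D$ on the left absorbs the one on the right. Substituting the bound on $\epsilon S$ gives $(1-9\epsilon)\mathrm{Loss}\le\mathrm{Loss}(f)+p+3\lambda$. This holds for all $f$ at once, so $\mathrm{Loss}\le(1+18\epsilon)\mathrm{OPT}+O(\lambda)$. ∎

### B.3 Step III: Bound the Sum of Uncertainties

*Proof of Lemma 5.3.* Let $f_t$ attain at least half the supremum at round $t$. Write $u_t=|f_t(x_t)-\hat y_t|$, and let $b_t$ be its denominator. Rounds with $u_t\le4/T$ contribute $O(1)$.

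Group the other rounds by the powers of two $\gamma,m$ with $2\gamma<u_t\le4\gamma$ and $m\le b_t<2m$. There are $O(\ln^2T)$ groups, and each has $1/T<\gamma\le1\le m$.

Fix a group, and let $g$ be the function chosen at its last round. At most $1+2m/\gamma^p$ of its rounds have $|g(x_t)-\hat y_t|>\gamma$. Every other round in the group satisfies
$$|f_t(x_t)-g(x_t)|>\gamma,\qquad\sum_{i<t}|f_t(x_i)-g(x_i)|^p\le2^{p+1}m.$$
By Lemma E.2, the group has $O(dm/\gamma^p)$ rounds. Each contributes $O(\gamma^p/m)$, so the group contributes $O(d)$. ∎

*Proof of the query bound in Theorem 4.1.* Since $\lambda\ge1\ge\kappa$,
$$q_t\le\frac1T+\theta\alpha\max_{h\text{ not retired}}\frac{|h_t-\hat y_t|^p}{1+\sum_{i<t}|h_i-\hat y_i|^p}+\theta\beta\frac{\epsilon s_t^p}{1+\epsilon\sum_{i<t}s_i^p}.$$
A non-retired expert is within $T^{-2}$ of some $f\in\mathcal F$ through round $t$. Its ratio is thus at most a constant times the ratio of $f$, plus $O(T^{-2})$, and Lemma 5.3 applies. The last fraction sums to at most $2\ln(1+T)$. Therefore $\sum_tq_t\lesssim(d\alpha+\beta)L\ln^2T$ on every path.

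Finally, $\exp(\sum_t(Z_t-2q_t))$ is a supermartingale. So $\sum_tZ_t\le2\sum_tq_t+\ln(3/\delta)$ with probability at least $1-\delta/3$. ∎

## C Proof for Large Relative Error

We prove Theorem 4.2 with the specification of Section 3.3.

**Step I: Validity.** Let $\hat y$ be a median of $\nu$. For every expert, $|y-h_t|\ge|u|$ with probability at least $1/2$. Hence $\mathbb EX_h\le-V_h$. Also $|X_h|\le3V_h$, so Definition 3.1 holds with $X'=X_h$ and $K=18$. From here on we work on the event of Lemma 5.1.

**Step II: The loss.** The sequence is fixed, so we can fix an expert $h$ that never retires and has $\mathrm{Loss}(h)\le\mathrm{OPT}+O(1)$. Its final budget has mean $\theta+\mathrm{Loss}(h)$. With probability at least $0.95$, it is at most $20$ times that mean. The test at the matching level then gives
$$\sum_t|h_t-\hat y_t|^p\le4\,\mathrm{Loss}(h)+\frac{4KL}{\theta}B_{T+1}(h).$$
It follows that $\mathrm{Loss}\le C(1+L/\theta)\mathrm{OPT}+O(L)$.

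**Step III: The queries.** Rounds with $q_t\le8^p/T$ produce $O(1)$ queries with probability at least $0.95$.

At any other queried round, let $h^t$ attain the maximum in (1). Group these rounds by the power of two $\gamma$ and the level $m\in\mathcal M$ with
$$4\gamma<|h^t_t-\hat y_t|\le8\gamma,\qquad m/2<B_t(h^t)\le m.$$
Since $B_t\ge\theta$, we have $\gamma>1/T$, and there are $O(\ln^2T)$ groups. Within a group $I$, all query probabilities satisfy $q_t\asymp\theta\gamma^p/m$. The definition of the budget therefore gives
$$\sum_{i\in I,\,i<t}|y_i-h^t_i|^p\lesssim\theta\gamma^p\qquad(t\in I).$$
Let $t^*$ be the last round of $I$, and let $g=h^{t^*}$. Applying this bound at $t$ and at $t^*$ gives $\sum_{i\in I,\,i<t}|h^t_i-g_i|^p\lesssim\theta\gamma^p$.

First count the rounds of $I$ with $|h^t_t-g_t|>3\gamma$. Replace each expert by a function of $\mathcal F$ within $T^{-2}$ of it. The gaps still exceed $\gamma$. The sums remain $O(\theta\gamma^p)$, because $T\cdot T^{-2p}\le\gamma^p$. By Lemma E.2 there are $O(\theta d)$ such rounds.

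Every other round of $I$ has $|g_t-\hat y_t|>\gamma$. The test $(g,m)$ is awake through $t^*$, so the second claim of Lemma 5.1 gives
$$\sum_{i<t^*}\frac{Z_i}{q_i}|g_i-\hat y_i|^p\le4m+KLm/\theta.$$
Each such round before $t^*$ contributes $\gtrsim m/\theta$, so there are $O(\theta+L)$ of them. The total number of queries is $O((\theta d+L)\ln^2T)$.

The three events hold together with probability above $3/4$. If $\epsilon\ge2C$, take $\theta=\max\{1,2CL/\epsilon\}$ and use $L\lesssim d\ln T$. If $1\le\epsilon<2C$, use Theorem 4.1 with accuracy $1$. ∎

## D Proof of the Lower Bounds

Sections D.1 to D.3 prove Theorem 4.3. We may assume that the learner never exceeds $Q$ queries, and that $Q$ is at most the expression claimed. Let $\epsilon_0$ be a small constant.

### D.1 Reduction to Random Labels

Each construction has a finite domain, a uniformly random parameter $v$, a function $f_v\in\mathcal F$, and a label law at each point. List every point $M=\lfloor T/|\mathcal X|\rfloor$ times, pad to length $T$, and draw the labels independently given $v$. Let $\bar h(x)$ be the average prediction over the $M$ copies of $x$, and put
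$$R_v(h)=\sum_x\mathbb E\big[|y-h(x)|^p\mid x,v\big].$$

Given $v$ and the learner's transcript, the unqueried labels are independent and have their original laws. Chebyshev's and Jensen's inequalities show that each of
$$\mathrm{Loss}\ge MR_v(\bar h)-Q-5\sqrt T,\qquad\mathrm{OPT}\le MR_v(f_v)+|\mathcal X|+5\sqrt T$$
holds with probability at least $0.99$. Hence, with probability at least $0.7$,
$$R_v(\bar h)\le(1+\epsilon)R_v(f_v)+\iota.\tag{6}$$
For polynomially large $T$, the error $\iota$ is below any prescribed inverse polynomial in the parameters.

### D.2 Estimating Many Biases

Let $p\le2$ and $\epsilon\le\epsilon_0$. The domain consists of $d$ blocks of $k$ points. On one block, the $i$-th point has a Bernoulli$(1/2+bv_i)$ label, where $v\in\{\pm1\}^k$. All other labels equal $1/2$.

At a noisy point, the prediction $1/2+u$ has risk
$$\tfrac12\big[(\tfrac12+u)^p+(\tfrac12-u)^p\big]-bv_i\big[(\tfrac12+u)^p-(\tfrac12-u)^p\big].$$
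This is at least $2^{-p}$ when $uv_i\le0$. Write its minimum as $2^{-p}-\Delta$, attained at $u=\gamma v_i$. For $p=1$ we have $\Delta=b$. For $p>1$, trying $u=cbv_i$ gives $\Delta\gtrsim b^2$. We can thus choose $b\asymp\beta^{-1/2}$ with $\Delta\ge100\epsilon$.

Let $\mathcal F$ consist of the $d2^k$ functions that equal $1/2\pm\gamma$ on one block and $1/2$ elsewhere. An eluder sequence has at most $k$ points in the block of its center. It has at most one point in each other block, because a witness there differs from the center by $\gamma$ on that whole block. So the dimension is at most $d+k$.

With $\iota\le\epsilon$, (6) implies that $\bar h-1/2$ has the wrong sign on at most $k/50$ noisy points. The expected fraction of wrong signs is then at most $0.32$. By Fano's inequality applied to each coordinate, the transcript carries $\Omega(k)$ information about $v$.

A query in the noisy block carries information at most $\mathrm{KL}(\mathrm{Ber}(1/2+b)\,\|\,\mathrm{Ber}(1/2))\le4b^2$. Other queries carry none. The noisy block therefore receives $\gtrsim k\beta$ queries in expectation, and $Q\gtrsim k\beta$.

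For a label-oblivious learner, place the noise on the block with the fewest expected queries. This gives $Q\gtrsim kd\beta$.

### D.3 Finding Many Hidden Points

**Step I: The class.** Let $\mathcal X=[k]\times[n]$, viewed as $k$ groups of $n$ points, and let $\xi=\gamma d^{-1/p}$. We choose $n$ and $\gamma$ below. For $v\in[n]^k$, define
$$f_v(i,j)=\tfrac12+\gamma\mathbf 1[j=v_i]+\xi\,\omega_v(i,j),$$
where the $\omega_v(i,j)$ are independent fair bits. Call the points $(i,v_i)$ *special*. The bits will make the dimension small, but the labels will not depend on them.

An eluder sequence of length $D$ has scale below $2\gamma$. Each witness therefore differs from the center by at least $\xi/2$ on at most $4^pd$ earlier points.

Now fix distinct indices for a center and $D$ witnesses, and fix $D$ distinct points. Given the center's bits, each pair of a witness and an earlier point has such a difference with probability at least $1/2$, independently. By Hoeffding's inequality, at least $D(D-1)/8$ pairs do, except with probability $e^{-D(D-1)/16}$.

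There are at most $n^{k(D+1)}(kn)^D$ choices of indices and points. For $D=\lceil C(d+k\ln n)\rceil$, a union bound gives bits for which no eluder sequence has length $D$, at any scale. Fix these bits.

**Step II: The labels for $\epsilon\le\epsilon_0$.** A background label is $1/2\pm s$ with a fair sign. At a special point, it is replaced by $1/2+\rho$ with probability $\pi$. Predicting $1/2+u$ instead of $1/2$ changes the risk at an ordinary point and at a special point by, respectively,
$$\phi(u)=\tfrac12(|s-u|^p+|s+u|^p)-s^p,\qquad\phi_1(u)=(1-\pi)\phi(u)+\pi(|\rho-u|^p-\rho^p).$$
For $p=1$ we have $\phi(u)=(|u|-s)_+$. For $p>1$, Lemma E.1 gives $\phi(u)\asymp u^2(|u|+s)^{p-2}$.

Set $\gamma=\epsilon$ and write $\Delta=\pi\rho^{p-1}\gamma$. Choose the other parameters as follows.

- For $p=1$, take $s=\xi$, $\rho=2\gamma$ and $\pi=1$.
- For $p>1$, take $s=\xi/\sqrt\epsilon$ if $p<2$, and $s=0$ otherwise. Take $\rho=1/16$, and choose $\pi$ so that $\Delta=4\phi(2\gamma)$.

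Substitution shows that in every case
$$\phi(\xi)+\epsilon s^p\lesssim\kappa\xi^p,\qquad\kappa\gamma^p\lesssim\Delta\lesssim\gamma^p.$$
In particular, $\pi\le C\epsilon^{p-1}\le1/2$ when $p>1$. Let $n=\lfloor c\Delta/(\kappa\xi^p)\rfloor$, with $c$ small enough that $n(\phi(\xi)+\epsilon s^p)\le\Delta/16$. Then
$$d\lesssim n\lesssim d/\epsilon,\qquad n/\pi\gtrsim d(\rho/\gamma)^{p-1}/\kappa\gtrsim d\alpha.\tag{7}$$

**Step III: A good predictor locates special points.** For $u\in[\gamma,2\gamma]$ we have $\phi_1(u)\le(1-\pi)\phi(2\gamma)-\Delta\le-3\Delta/4$. Therefore
$$R_v(f_v)\le R_v(\tfrac12)-\tfrac{11}{16}k\Delta,\qquad\epsilon R_v(\tfrac12)\le\epsilon k(ns^p+\pi\rho^p)\le\tfrac18k\Delta.$$
With $\iota\le\Delta/16$, (6) gives $R_v(\bar h)\le R_v(1/2)-k\Delta/2$.

Call a point *flagged* if $\bar h>1/2+\gamma/(4p)$ there. Convexity gives $\phi_1(u)\ge(1-\pi)\phi(u)-p\Delta u/\gamma$. The contributions to $R_v(\bar h)-R_v(1/2)$ are bounded below as follows.

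- An unflagged special point contributes at least $-\Delta/4$.
- A flagged special point contributes at least $-C\Delta$. For $p=1$, this holds because $\phi_1\ge-\rho$. For $p>1$, it follows from $\pi\le1/2$ and $\phi(u)\gtrsim\Delta(u/\gamma)^{\min\{p,2\}}$ for $u\ge\gamma$.
- An ordinary point contributes at least $0$, and at least $\phi(\gamma/(4p))\gtrsim\Delta$ if flagged.

Hence there are constants $c_2,C_2>0$ such that, with probability at least $0.7$,
$$\text{at least }c_2k\text{ special points are flagged, and at most }C_2k\text{ points in all.}\tag{8}$$

**Step IV: The cost of locating them.** Let $b=4/c_2$. Call a group *cheap* if it receives at most $bQ/k$ queries and at most $bC_2$ flags. Under (8), at most $2k/b$ groups are not cheap. So at least $c_2k/2$ cheap groups have their special point flagged.

Fix a group $i$. Generate its labels from background labels and one independent $\pi$-coin per entry. Couple the true run with a comparison run in which group $i$ shows only background labels. The comparison run is independent of $v_i$ and of these coins. The runs agree until the learner queries a copy of $(i,v_i)$ whose coin is heads.

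Suppose that in the true run, group $i$ is cheap and its special point is flagged. Then one of two events occurs in the comparison run:

- One of its first $bQ/k$ queries to the group hits such a copy. This has probability at most $bQ\pi/(kn)$.
- It flags at most $bC_2$ points of the group, including $(i,v_i)$. This has probability at most $bC_2/n$.

Averaging over groups gives $0.35c_2\le bQ\pi/(kn)+bC_2/n$. Once $n$ exceeds a constant $n_0$, we obtain $Q\gtrsim kn/\pi$. By (7), $Q\gtrsim kd\alpha$.

**Step V: The case $\epsilon>\epsilon_0$.** Take $\gamma=\rho=1/4$, $s=0$, $\pi=1$ and $n=\lfloor cd/(1+\epsilon)\rfloor$. Suppose first that $n\ge n_0$. Then $R_v(f_v)\le kn\xi^p$, and (6) gives $R_v(\bar h)\le2ck\gamma^p$.

Flag the points where $\bar h>1/2+\gamma/2$. Every unflagged special point and every flagged ordinary point costs at least $(\gamma/2)^p$. For small $c$ there are at most $k/2$ of them. So (8) holds, and Step IV gives $Q\gtrsim kd/(1+\epsilon)$.

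The same argument with one group, $n=d$ and $\xi=0$ gives $Q\gtrsim d$, for a class with $d$ functions and dimension at most $d$. This also covers the case $n<n_0$, where $kd/(1+\epsilon)\lesssim k\le d$.

For each claim of Theorem 4.3, take whichever class above gives the largest bound. When $p>2$ we have $\beta=\alpha$, and when $\epsilon_0<\epsilon\le1$ both are $O(1)$. All three claims follow. ∎

### D.4 Proof of Theorem 4.4

Take an eluder sequence of length $n$ with center $g$ and scale $\gamma'\ge\gamma$. By Lemma E.2, it has a subsequence of length $n'\ge n/(2^{p+3}(1+\epsilon))$ whose sums over predecessors are at most $\gamma'^p/(2^{p+1}(1+\epsilon))$. Present its points in order, each in a block of $M=\lfloor T/n\rfloor$ copies, and pad to length $T$.

In sequence $0$, all labels follow $g$. In sequence $i$, they follow $g$ before block $i$ and $f_i$ from block $i$ onward. Success requires loss at most $A$ on sequence $0$, and at most $M\gamma'^p/2^{p+1}+A$ on sequence $i$.

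Use the same random seed on all sequences. Suppose the learner succeeds on sequence $0$ without querying block $i$. It then makes the same predictions on that block in sequence $i$. Its loss there exceeds $M\gamma'^p/2^{p-1}-A$, so it fails on sequence $i$.

This event therefore has probability at most $1/4$. So with probability at least $1/2$, the learner succeeds on sequence $0$ and queries block $i$. Summing over $i$ gives $Q\ge n'/2$. ∎

## E Technical Lemmas

**Lemma E.1.** There is a constant $C_1$ such that, for all real $u,r$ and all $\epsilon\in(0,1]$,
$$2|G(u,r)|\le2p|u|(|u|+|r|)^{p-1}\le\epsilon|r|^p+C_1\epsilon^{1-p}|u|^p.$$
For $p>1$, we also have $p|r|^{p-1}\mathrm{sgn}(r)u-G(u,r)\asymp u^2(|u|+|r|)^{p-2}$.

*Proof.* The first inequality is the mean value theorem. For the second, if $|u|\le\epsilon|r|/(p2^p)$, the middle term is at most $\epsilon|r|^p$. Otherwise $|u|+|r|\lesssim|u|/\epsilon$.

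Both sides of the last claim vanish at $u=0$ and are homogeneous of degree $p$, so assume $|u|+|r|=1$. Their ratio is continuous and positive for $u\ne0$, by strict convexity. It tends to $p(p-1)/2$ as $u\to0$, and compactness finishes the proof. ∎

**Lemma E.2.** Suppose $g,f_1,\dots,f_n\in\mathcal F$ satisfy $|f_i(x_i)-g(x_i)|>\gamma$ and $\sum_{j<i}|f_i(x_j)-g(x_j)|^p\le R$ for all $i$. For $0<R'\le R$, some subsequence of length at least $nR'/(4R)$ has all its sums over predecessors at most $R'$. In particular,
$$n\le4\max\{1,R/\gamma^p\}\dim_p(\mathcal F,\gamma).$$

*Proof.* Keep each index independently with probability $R'/(2R)$. Then delete each kept index whose sum over kept predecessors exceeds $R'$. By Markov's inequality, a kept index survives with probability at least $1/2$. The expected number of survivors is thus at least $nR'/(4R)$. For the last claim, take $R'=\min\{R,\gamma^p\}$. ∎

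**Lemma E.3.** For every class, $\ln N\lesssim d\ln T$.

*Proof.* We adapt the construction of Ben-David et al. (2009). Let $\gamma=T^{-2}$. A *record* is a pair $(i,a)$ with $i\le T$ and $a\in[0,1]$ a multiple of $\gamma/T$.

Each set of at most $d$ records defines an expert. At time $t$, it selects by a fixed rule some $f\in\mathcal F$ with $|f(x_i)-a|\le\gamma/(2T)$ for all its records with $i\le t$. It outputs $f(x_t)$, or $0$ if no such $f$ exists. There are $T^{O(d)}$ experts.

Given inputs and a target $g\in\mathcal F$, build records in time order. Whenever the records so far select an $f$ with $|f(x_t)-g(x_t)|>\gamma$, add the record of $t$ and the rounded value of $g(x_t)$. The resulting expert is within $\gamma$ of $g$ at every round.

Each rejected $f$ is within $\gamma/T$ of $g$ on all earlier recorded points, and $T(\gamma/T)^p\le\gamma^p$. The recorded points therefore form an eluder sequence at scale $\gamma$, so at most $d$ records are needed. ∎
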